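\documentclass[10pt,a4paper,english,floatfix]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Belief Propagation is Bayes-optimal for SI and SIS outbreaks on random evolving networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an SI or SIS outbreak in a large, randomly mixing population, followed for a fixed time. The population starts healthy and is infected from outside at a positive rate per person. Contacts and tests are recorded, and occur at constant rates independently of the hidden states. We prove that Belief Propagation computes asymptotically exact posterior marginals in linear time. The result holds for all rates, all transmission probabilities below one, and all individual or pooled tests with sensitivity strictly between zero and one. In particular, this inference problem has no hard phase. We prove the same for any finite compartmental model at endemic equilibrium on such networks, given a complete snapshot at one end of the time window and a mild nondegeneracy condition. The proofs rest on an energy identity for the cavity equations and use no contraction estimate.
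\end{abstract}

\maketitle

Contact tracing produces two kinds of data: a list of who met whom, and a much less reliable list of who was infected. The best possible reconstruction of an outbreak from these data is given by the Bayesian posterior, which is a sum over exponentially many histories. Altarelli, Braunstein, Dall'Asta, Lage-Castellanos and Zecchina \cite{abdlz} showed how to approximate it by Belief Propagation (BP). Their equations are exact on trees, allow many seeds appearing at unknown times, and performed especially well on time-stamped contact data. The method has since been applied to digital contact tracing \cite{baker} and to recurrent infections \cite{crotti}.

On networks with cycles, it has remained unclear when a more expensive algorithm could do better. Numerical studies of static random graphs support the optimality of BP in large regions of parameter space \cite{ghio,bbm}, but they also find regions where it fails to converge \cite{ghio,rsb}. The usual route to a proof is to show that the distributional BP equations, or cavity equations, have a unique solution \cite{montanari}. This is difficult even without dynamics. For the Ising model it was settled at all signal strengths by Yu and Polyanskiy \cite{yp}. For the Potts model it is known in ranges of parameters, and it can fail with four or more states \cite{gp}. We know of no earlier optimality theorem for all parameters in an epidemic model on networks with cycles.

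In this Letter we prove such a theorem for SI and SIS outbreaks on random evolving networks, with constant rates and imperfect tests. We also treat general compartmental models at equilibrium, given a snapshot. The guiding idea is that time plays the role of the spatial direction in a spatially coupled code \cite{kru,kymp}, and a healthy initial population plays the role of its known boundary. We borrow from that literature the use of shift invariance. The form of our uniqueness argument is suggested by the energy and sliding methods for boundary value problems \cite{bn}. In a related spirit, Rebeschini and van Handel \cite{rvh} proved filter stability for translation-invariant lattice systems observed directly in continuous time. The difficulties specific to an outbreak are that the hidden states interact and that their law changes with time.

\paragraph*{Epidemics on random evolving networks.}

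We call \emph{unit} an individual, or a small group, during the interval between two consecutive recorded events that involve it. A unit has a known class $\theta$ and a hidden state in a finite set $\cX_\theta$. Its state evolves as a continuous-time Markov chain with generator $Q_\theta$.

An event of kind $\kappa$ has finitely many input and output slots, each reserved for one class. It ends the units in its input slots and starts new units in its output slots. Given the input states $\mathbf x$, the output states $\mathbf x'$ and an observed outcome $y$ are drawn from a kernel $K_\kappa(\mathbf x',y|\mathbf x)$. There are finitely many classes, kinds and outcomes. For example, a contact has two inputs and two outputs, and a birth has no input. A partnership is a single unit, formed from two individuals, whose generator includes transmission between them.

Fix densities $\rho_\theta>0$, rates $c_\kappa>0$ and a horizon $T>0$. At time $0$ there are $\lfloor N\rho_\theta\rfloor$ units of class $\theta$, with independent states of law $\pi_\theta(0)$. Events of kind $\kappa$ occur at Poisson rate $Nc_\kappa$. Each takes distinct inputs uniformly among the existing units of the required classes, independently of the states, and is skipped if there are too few. Let $\In_\theta$ and $\Out_\theta$ be the sets of input and output slots of class $\theta$, over all kinds, and put $c_j=c_\kappa$ for a slot $j$ of kind $\kappa$. We assume that the class sizes are in balance:
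\begin{equation}
\sum_{j\in\In_\theta}c_j=\sum_{j\in\Out_\theta}c_j=:\rho_\theta r_\theta .
\label{eq:balance}
\end{equation}
As $N\to\infty$, the law of the state of a typical unit follows the mean-field equation
\begin{equation}
\rho_\theta\dot\pi_\theta=\rho_\theta\pi_\theta M_\theta+\sum_{j\in\Out_\theta}c_jp_j,
\qquad M_\theta=Q_\theta-r_\theta\,\mathrm{Id},
\label{eq:mf}
\end{equation}
where $p_j$ is the law of output $j$ when the inputs are independent with laws $\pi(t)$.

The \emph{record} lists the times and kinds of the events and the units in their slots. The observer knows the parameters, the record and the outcomes. When stated, the observer also has a \emph{snapshot}, which gives the states of all units at time $0$ or at time $T$.

\paragraph*{Belief Propagation on the record.}

The record is a graph whose edges are the units. Its nodes are the events, together with a terminal node at each end of a unit that lies at time $0$ or $T$. A unit carries a forward message $a$, which is a row vector, and a backward message $b$, which is a column vector. Over a time $h$ they are transported to $ae^{hQ}$ and $e^{hQ}b$. An event that receives $a_j$ through its inputs and $b_j$ through its outputs has the multilinear weight
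\begin{equation}
Z_y=\sum_{\mathbf x,\mathbf x'}K_\kappa(\mathbf x',y|\mathbf x)\prod_{j\text{ input}}a_j(x_j)\prod_{j\text{ output}}b_j(x'_j).
\label{eq:Z}
\end{equation}
Through slot $j$ it emits, up to normalization, the vector $v_{j,y}$ of coefficients of the message received in that slot. Thus $Z_y=\ip{a_j}{v_{j,y}}$ for an input and $Z_y=\ip{v_{j,y}}{b_j}$ for an output. A terminal node emits $\pi_\theta(0)$ at time $0$ and the constant vector $\one$ at time $T$, unless a snapshot shows the state $x$, in which case it emits the basis vector $e_x$. These are the equations of \cite{abdlz} in a form suited to time-stamped events.

We initialize the messages received at time $t$ to $\pi_\theta(t)$ and $\one$, and update them in parallel $n$ times. This costs $O(nN)$ operations. A vector that cannot be normalized is replaced by an arbitrary one.

Choose a fixed number of \emph{root} units independently, each uniformly among the units of a given class alive at a given time. Let $\sigma$ be the hidden history within distance $D\ge1$ of the roots. It consists of the states in the slots of these nodes and the trajectories of the units that join them. The BP belief $P_n^{\rm BP}$ is the local weight of $\sigma$ and of the observations at these nodes, multiplied by the incoming messages and normalized. We say that BP is \emph{asymptotically exact} if, for all such choices,
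\begin{equation}
\lim_{n\to\infty}\limsup_{N\to\infty}\ \E\,\bigl\|\Pp(\sigma\in\cdot\,|\,\text{all data})-P_n^{\rm BP}\bigr\|_{\rm TV}=0 .
\label{eq:exact}
\end{equation}
In that case no algorithm, whatever its running time, improves on BP in the limit for any bounded local loss.

\paragraph*{Outbreaks.}

In an \emph{SIS outbreak} the units are individuals with states $\{S,I\}$, and everyone is in state $S$ at time $0$. In class $\theta$, infection from outside occurs at rate $\gamma_\theta>0$ and recovery at rate $\mu_\theta\ge0$. Neither is observed. The SI model is the case $\mu_\theta\equiv0$. Every event returns the individuals who enter it, possibly in new classes, and has one of two forms.
\begin{itemize}
\item A \emph{contact} involves two individuals and has no informative outcome. If only the one in slot $j$ is infected, it infects the other with probability $\lambda_j<1$.
\item A \emph{test} involves a pool of one or more individuals and leaves their states unchanged. Its outcome has law $K_0$ if all are healthy and $K_1$ otherwise, where $K_1(y)>0$ for every $y$.
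\end{itemize}
There may be several kinds of each. Classes can describe age groups or activity levels. Uninformative tests that change the class describe recorded bursts of activity.

\begin{theorem}\label{thm:outbreak}
For every SI or SIS outbreak as just defined, and every horizon $T$, BP is asymptotically exact.
\end{theorem}

With probability close to one, the life of an individual consists of a bounded number of units. Theorem~\ref{thm:outbreak} therefore covers the current risk of a typical individual, its infection times, the identity of its infectors, and the probability that it was a seed. The epidemic may be far above threshold, and the tests may be arbitrarily rare or noisy. Taking two roots shows that the posterior correlation of a typical pair vanishes, which is the replica symmetry assumed in the cavity method.

\paragraph*{Endemic states and snapshots.}

At equilibrium the dynamics and the observations can be arbitrary. Call a class \emph{ordered} if, of any two of its states, one can be reached from the other by transitions of $Q_\theta$. Individuals in the SIS, SIRS and SEIRS models are ordered, and so is any class with an irreducible generator. An \emph{exit} is an event with one input, no output and a constant outcome. A \emph{separating test} is an event with one input whose outcome laws, as the input state varies, are linearly independent.

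\begin{theorem}\label{thm:endemic}
Let $\pi(0)$ be a stationary solution of \eqref{eq:mf} with full support. BP is asymptotically exact for every $T$ in each of the following cases.
\begin{enumerate}
\item[(a)] There is a snapshot at time $T$ only, and every class is ordered or has an exit.
\item[(b)] There is a snapshot at time $0$ only, and either every class is ordered or every class has a separating test.
\end{enumerate}
\end{theorem}

Case (a) is the observation scheme of \cite{abdlz}, in which the past is inferred from the present state. It includes the endemic SIR model with recorded births and deaths. The authors of \cite{abdlz} also asked how correlations between contacts affect inference. Partnerships and households may change the optimal error, but under the hypotheses of Theorem~\ref{thm:endemic} BP still attains it.

Neither the snapshot nor the equilibrium can be dropped from this theorem.

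\begin{proposition}\label{prop:sharp}
There are models with a single ordered class in which BP is not asymptotically exact, (i) at an equilibrium of full support with no snapshot, and (ii) out of equilibrium with a snapshot at time $0$.
\end{proposition}

\paragraph*{The likelihood.}

BP also evaluates the likelihood, which we express through successive predictions. For an event $e$, run $n$ iterations on the data that precede it, and let $\hat p_e$ be the law of its outcome computed from the resulting forward messages. Mix $\hat p_e$ with weight $\varepsilon$ of the uniform law. Let $\hat P$ be the product of the probabilities that these mixtures give to the actual outcomes. Let $P$ be the true probability of the outcomes, given the record and the initial states.

\begin{corollary}\label{cor:lik}
Under the hypotheses of Theorem~\ref{thm:outbreak} or Theorem~\ref{thm:endemic}(b),
\[
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\limsup_{N\to\infty}N^{-1}\E|\log P-\log\hat P|=0 .
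\]
\end{corollary}

\paragraph*{An energy for the cavity equations.}

The laws of the forward and backward messages solve a boundary value problem on $[0,T]$. It has a \emph{free} solution, which BP computes, and a \emph{wired} solution, in which an oracle reveals all distant states. The true posterior lies between them (Appendix~\ref{app:cavity}). We associate with each solution an energy $\cH(t)$ and prove in Appendix~\ref{app:energy} that
\begin{equation}
\dot\cH=\sum_\theta\ip{\dot\pi_\theta}{\Lambda_\theta}
\label{eq:noether}
\end{equation}
for explicit vectors $\Lambda_\theta(t)$. At equilibrium the energy is therefore conserved.

At an end of the window where the states are known, more informative messages lower the energy. At an end where they are not known, more informative messages raise it (Appendix~\ref{app:ends}). The free and wired solutions must then have the same energy, and the equality case of Jensen's inequality forces them to coincide.

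During an outbreak the energy is not conserved. However, if backward messages are normalized by their value on the infected state, then $\Lambda_\theta(S)-\Lambda_\theta(I)$ increases with information. The healthy fraction can only decrease, so the drift \eqref{eq:noether} has the sign needed to complete the same comparison (Appendix~\ref{app:outbreak}).

\paragraph*{Conclusions.}

On random evolving networks with constant rates and imperfect tests, BP loses no information about an SI or SIS outbreak that is followed from its beginning. Under the conditions of Theorem~\ref{thm:endemic}, one snapshot gives the same guarantee for general endemic models. Our results do not cover static networks, a single seed, adaptive testing, SIR outbreaks away from equilibrium, or outbreaks observed through a final snapshot. The number of iterations needed for a given accuracy is independent of $N$, but we have no explicit bound on it.

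\appendix

\section{The cavity equations}\label{app:cavity}

We omit the class index when no confusion can arise. Constants $C$ depend only on the model and on $T$.

\subsection{The limit tree}

A \emph{past branch} of class $\theta$ at time $t$ is built by following a unit backward from $t$. For each $j\in\Out_\theta$, at rate $c_j/\rho_\theta$ it meets the event that started it through slot $j$. If it reaches time $0$ first, it ends in a terminal node. A \emph{future branch} is built in the same way forward in time, with $\In_\theta$ and $T$. To each remaining slot of the event we attach an independent branch at the time of the event: a past branch for an input and a future branch for an output. The limit tree of a unit alive at time $t$ consists of a past and a future branch, glued at $t$.

The causal ancestors of a node form a branching process with bounded rates and bounded offspring, run for a finite time. They are therefore finite in number, and the dynamics defines states and outcomes on the whole tree. The law of the state at the base of a past branch solves the integral form of \eqref{eq:mf}, so it equals $\pi_\theta(t)$.

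\begin{lemma}\label{lem:local}
For each fixed radius, the neighborhoods of the roots, with their times, states and observations, converge in total variation to those of independent limit trees.
\end{lemma}

\begin{proof}
Condition on the times and kinds of the events. With probability tending to one, \eqref{eq:balance} implies that there are always $N\rho_\theta+o(N)$ units of class $\theta$, and that each interval of length $h$ contains $N\rho_\theta r_\theta h+o(N)$ input slots of that class. A given unit thus survives for a time $h$ with probability asymptotic to $e^{-r_\theta h}$. It then enters a prescribed slot with probability asymptotic to $1/(N\rho_\theta)$. For finitely many units these factors multiply.

Now fix the shapes and times of disjoint tree neighborhoods. In the Mecke formula each event contributes $Nc_\kappa\,dt$. Each initial unit can be chosen in about $N\rho_\theta$ ways, and each root is selected with probability about $1/(N\rho_\theta)$. The product of all these factors is the density of the neighborhoods in the limit trees. By Fatou's lemma, this is an asymptotic lower bound on their density in the finite system. The limit densities have total mass one, which gives convergence in total variation.

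The states and observations are generated from the causal ancestors, which lie in a larger fixed neighborhood with probability close to one. They therefore converge as well.
\end{proof}

\subsection{Free and wired messages}

Let $X$ be the state at the base of a branch. In a future branch we draw $X$ uniformly. Let $\mathcal F_n^-$ be generated by the shape, times and observations of the first $n$ layers of nodes. Let $\mathcal F_n^+$ be generated by the shape, times and observations of the whole branch, together with the states in the slots leaving layer $n$ and all states beyond them. For $n=0$ this includes $X$. For past and future branches respectively, set
\[
a_n^\pm(x)=\Pp(X=x|\mathcal F_n^\pm),\qquad b_n^\pm(x)=|\cX_\theta|\,\Pp(X=x|\mathcal F_n^\pm).
\]
Since the branch is a tree, both families obey the BP recursion. The free family ($-$) starts from $\pi(t)$ and $\one$, as our algorithm does. The wired family ($+$) starts from the true states.

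The fields $\mathcal F_n^-$ increase, the fields $\mathcal F_n^+$ decrease, and each of the former is contained in each of the latter. By martingale convergence the messages have limits $a^\pm,b^\pm$, with
\begin{equation}
\E[a^+|a^-]=a^-,\qquad \E[b^+|b^-]=b^- .
\label{eq:mart}
\end{equation}
Write $\cA_t^\pm$ and $\cB_t^\pm$ for their laws. Their means are $\pi(t)$ and $\one$.

All functions of messages below are homogeneous of degree one in each argument, and we identify measures that give the same integrals to such functions. A message may thus be rescaled, provided its weight is rescaled inversely. Distinct arguments are always independent. By \eqref{eq:mart} and Jensen's inequality, \emph{a function that is convex in each message has at least as large an expectation for $+$ as for $-$.}

For either sign, draw the messages in \eqref{eq:Z} from $\cA_t$ and $\cB_t$, and define
\[
\Gamma_t=\sum_{j\in\Out_\theta}c_j\sum_y\mathrm{Law}(v_{j,y}),\qquad
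\Delta_t=\sum_{j\in\In_\theta}c_j\sum_y\mathrm{Law}(v_{j,y}).
\]
Their first moments are $\bar\Gamma=\sum_{j\in\Out_\theta}c_jp_j$ and $\bar\Delta=\rho r\one$. In particular \eqref{eq:mf} reads $\rho\dot\pi=\rho\pi M+\bar\Gamma$.

Condition on the first event of a branch, reached through slot $j$. The state $x$ in that slot, the outcome $y$ and the data of the attached branches have joint density $v_{j,y}(x)$ with respect to counting measure times the laws of those branches. For a future branch this is the density conditional on $x$. Averaging over the first node and letting $n\to\infty$, by bounded convergence, we obtain the cavity equations
\begin{equation}
\cA_t=\cA_0e^{tM}+\frac1\rho\int_0^t\Gamma_se^{(t-s)M}ds,\qquad
\cB_t=e^{(T-t)M}\cB_T+\frac1\rho\int_t^Te^{(s-t)M}\Delta_s\,ds .
\label{eq:cavity}
\end{equation}
Here matrices act on measures by push-forward. The boundary values $\cA_0$ and $\cB_T$ are the same for both signs. They are $\delta_{\pi(0)}$ and $\delta_{\one}$ at an end without a snapshot, and $\sum_x\pi(0)(x)\delta_{e_x}$ and $\sum_x\delta_{e_x}$ at an end with one.

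\begin{lemma}\label{lem:reduce}
Suppose that $\cB_0^+=\cB_0^-$ for every class, or that $\cA_T^+=\cA_T^-$ for every class. Then BP is asymptotically exact.
\end{lemma}

\begin{proof}
We treat the first case; the second is symmetric. By \eqref{eq:cavity},
\[
\cB_0=e^{tM}\cB_t+\frac1\rho\int_0^te^{sM}\Delta_s\,ds .
\]
Integrate the Euclidean norm against both sides. Since $v_{j,y}$ is multilinear, each term on the right is at least as large for $+$ as for $-$. The left sides agree, so $\E\|e^{tM}b^+\|_2=\E\|e^{tM}b^-\|_2$ at time $t$. Equality in Jensen's inequality makes these two vectors proportional. The matrix is invertible and $b^\pm$ have the same sum, so $b^+=b^-$. Hence $\cB_t^+=\cB_t^-$ for all $t$.

For a signed measure $m$, let $\|m\|$ be the supremum of $|\int f\,dm|$ over homogeneous $f$ with $|f(a)|\le\sum_xa(x)$. Multilinearity now gives $\|\Gamma_s^+-\Gamma_s^-\|\le C\max_\theta\|\cA_s^+-\cA_s^-\|$. Gronwall's lemma and \eqref{eq:cavity} yield $\cA_t^+=\cA_t^-$ for all $t$, and then $a^+=a^-$ by \eqref{eq:mart}.

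On the limit trees, let $w_n^\pm$ be the unnormalized beliefs of $\sigma$ formed from the messages $a_n^\pm,b_n^\pm$, and let $P_n^\pm$ be their normalizations. Fix the shape and times of the $D$-neighborhood. Its observations $\mathbf y$ and the wired data of the attached branches have density $\|w_n^+\|$ with respect to counting measure times the product of the branch laws, where $\|\cdot\|$ now denotes the variation norm. Writing $\E_\otimes$ for expectation under this product,
\[
\E\|P_n^+-P_n^-\|=\E_\otimes\sum_{\mathbf y}\|w_n^+\|\,\|P_n^+-P_n^-\|\le2\,\E_\otimes\sum_{\mathbf y}\|w_n^+-w_n^-\|\longrightarrow0 .
\]
The convergence holds because $w_n^\pm$ are multilinear in bounded messages with equal limits. It persists after averaging over the neighborhood.

Finally, consider the finite system when the neighborhoods of radius $D+n+1$ are disjoint trees. Then $P_n^{\rm BP}=P_n^-$. By the Markov property, $P_n^+$ is the law of $\sigma$ given all the data and the states in the slots leaving layer $D+n$. The true posterior is the conditional expectation of $P_n^+$ given the data. Its expected distance from $P_n^-$ is therefore at most $\E\|P_n^+-P_n^-\|+o(1)$, and Lemma~\ref{lem:local} gives \eqref{eq:exact}.
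\end{proof}

\section{The energy identity}\label{app:energy}

Fix either sign. Put $|a|=\sum_xa(x)$ and $|b|=\ip{\omega_\theta}{b}$, where $\omega_\theta$ is a fixed probability vector, called the \emph{gauge}. Write $\|b\|=\max_xb(x)$. The gauge is \emph{admissible} if the integrals of $\|b\|^2/|b|$ against $\cB_t$ and $\Delta_t$ are bounded uniformly in $t$. In particular, nonzero messages must have $|b|>0$. The uniform gauge is always admissible. We call messages \emph{normalized} if $|a|=|b|=1$. After normalization, $\cA_t$ and $\cB_t$ are still probability measures with means $\pi(t)$ and $\one$.

Define
\[
L(a,b)=\log\frac{\ip ab}{|a||b|},\qquad J=\ip ab\,L,\qquad U=\ip{aM}b\,L,\qquad
W_\kappa=\sum_yZ_y\log\frac{Z_y}{\prod|a_j|\prod|b_j|},
\]
with $J=U=0$ when $\ip ab=0$. We write $U[\cA,\cB]$ for the integral of $U$ against $\cA\otimes\cB$, and similarly for $J$. The energy is
\begin{equation}
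\cH(t)=\sum_\kappa c_\kappa\,\E W_\kappa+\sum_\theta\rho_\theta\,U[\cA_t,\cB_t],
\label{eq:H}
\end{equation}
where the messages are drawn at time $t$. Set $\chi(b)=\ip{\omega}{Qb}/|b|$. For normalized messages at time $t$, define
\begin{equation}
\ell_\theta=\sum_{j\in\In_\theta}c_j\,\E\sum_yv_{j,y}\log|v_{j,y}|,\qquad
\zeta_\theta=\E[\chi(b)\,b],\qquad \Lambda_\theta=\ell_\theta+\rho_\theta\zeta_\theta .
\label{eq:Lambda}
\end{equation}

\begin{lemma}\label{lem:energy}
In an admissible gauge, $\cH$ is finite and absolutely continuous on $[0,T]$, and \eqref{eq:noether} holds almost everywhere.
\end{lemma}

\begin{proof}
\emph{Integrability.} Each entry of $e^{hM}$ is analytic in $h$, and is either identically zero or positive for all $h>0$. Hence each entry of $Me^{hM}$ is bounded in absolute value by $C/h$ times the corresponding entry of $e^{hM}$, for $0<h\le T$.

Suppose that $a$ or $b$ has been transported for a time $h$. Normalize both and put $z=\ip ab\le\|b\|$. Then $|\ip{aM}b|\le C\min(\|b\|,z/h)$. Considering separately $z\ge h$ and $z<h$, and undoing the normalization, we get
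\begin{equation}
|U(a,b)|\le C\,(1+|\log h|)\,|a|\,\|b\|^2/|b| .
\label{eq:Ubound}
\end{equation}
Transport increases $\|b\|^2/|b|$ by at most a constant factor. By \eqref{eq:cavity} and \eqref{eq:Ubound}, $U[\cA_t,\cB_t]$ converges absolutely for every $t\in[0,T]$. Moreover, $|U|[\cA_t,\Delta_t]$ and $|U|[\Gamma_t,\cB_t]$ are integrable in $t$, with at most logarithmic singularities at the ends. All other terms below are bounded in $t$ by admissibility. For $\ell$, use $\|v\|\,\bigl|\log|v|\bigr|\le1+\|v\|^2+\|v\|^2/|v|$.

\emph{The product rule.} Equations \eqref{eq:cavity} describe forward messages that are created at rate $\Gamma_t/\rho$ and move by $\dot a=aM$. As $t$ increases, backward messages move by $\dot b=-Mb$ and are removed at rate $\Delta_t/\rho$. A given tuple of messages is present during an interval of time. On that interval $W_\kappa$ and $U$ are continuous, and they are differentiable in its interior, where the supports of the messages are constant. For $U$, note that $\ip ab$ and $\ip{aM}b$ are constant along the motion.

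Apply the fundamental theorem of calculus on each interval, and integrate over tuples by Fubini's theorem. This shows that $\cH$ is absolutely continuous. Each argument contributes to $\dot\cH$ one term from its motion and one from its creation or removal. We compute these terms for one class $\theta$.

\emph{Inputs of events.} Normalize all messages except the one in the input slot $j$. As a function of that message,
\[
W_\kappa=\sum_yJ(a,v_{j,y})+\Bigl\langle a,\sum_yv_{j,y}\log|v_{j,y}|\Bigr\rangle .
\]
Averaging and summing over $j\in\In_\theta$ with weights $c_j$ gives the function $J[a,\Delta]+\ip a\ell$. The derivative of $J$ along $\dot a=aM$ is $U+\ip{aQ}b$. The second term integrates to zero, since $Q\bar\Delta=0$. The inputs therefore contribute
\begin{equation}
U[\cA,\Delta]+\rho^{-1}J[\Gamma,\Delta]+\ip{\dot\pi}{\ell}.
\label{eq:c1}
\end{equation}

\emph{Outputs of events.} In the same way, the output slots give the function $J[\Gamma,b]$ plus a linear function of $b$. The linear part contributes nothing, because the mean of $\cB_t$ is constant. The derivative of $J$ along $\dot b=-Mb$ is $-U-\ip{aQ}b+\ip ab\chi(b)$. The middle term integrates to zero, since $Q\one=0$. The outputs contribute
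\begin{equation}
-U[\Gamma,\cB]+\ip{\bar\Gamma}{\zeta}-\rho^{-1}J[\Gamma,\Delta].
\label{eq:c2}
\end{equation}

\emph{Units.} Along the joint motion of $a$ and $b$ we have $\dot L=\chi(b)$. The term $\rho\,U[\cA,\cB]$ thus contributes
\begin{equation}
\rho\ip{\pi M}{\zeta}+U[\Gamma,\cB]-U[\cA,\Delta].
\label{eq:c3}
\end{equation}
The sum of \eqref{eq:c1}--\eqref{eq:c3} is $\ip{\dot\pi}{\ell}+\ip{\bar\Gamma+\rho\pi M}{\zeta}=\ip{\dot\pi}{\ell+\rho\zeta}$, as claimed.
\end{proof}

\section{The energy at the ends of the window}\label{app:ends}

Let $\varphi(z)=z\log z$. We use the convex homogeneous function $d(p,q)=p\log(p/q)$, and the concave homogeneous function $\Phi(w)=\varphi(\sum_iw_i)-\sum_i\varphi(w_i)$ of a nonnegative vector $w$. In \eqref{eq:freeT}--\eqref{eq:snapT} the messages are normalized, and ``const'' denotes a quantity that is the same for both signs.

\subsection{States known at time $0$}

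Let the gauge be admissible. At time $T$ we have $b=\one$ and $L=0$, so
\begin{equation}
\cH(T)=\sum_\kappa c_\kappa\,\E\sum_y\varphi(Z_y).
\label{eq:freeT}
\end{equation}
Each term is convex in each forward message.

At time $0$ we have $a=e_x$ with probability $\pi(x)$. Put $g_\theta(x)=\E\varphi(b(x))$. For fixed $\mathbf x$ and $y$, let $w^{\mathbf x,y}$ be the vector with entries $K_\kappa(\mathbf x',y|\mathbf x)\prod_jb_j(x'_j)$, indexed by $\mathbf x'$. Its sum is $Z_y$. Since $\E b=\one$,
\[
\sum_\kappa c_\kappa\E W_\kappa=\text{const}+\sum_\theta\ip{\bar\Gamma_\theta}{g_\theta}+\sum_\kappa c_\kappa\,\E\sum_y\Phi(w^{\mathbf x,y}),
\]
where the last expectation includes $\mathbf x$. We also have
\[
U(e_x,b)=(Mb)(x)\log b(x)=\sum_{x'}M(x,x')\varphi(b(x'))-\sum_{x'\ne x}Q(x,x')\,d(b(x'),b(x)).
\]
This remains valid when $b(x)=0$, because $b$ has been transported for a positive time and so vanishes on the successors of $x$. Adding these and using \eqref{eq:mf},
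\begin{equation}
\cH(0)=\text{const}+\sum_\theta\rho_\theta\ip{\dot\pi_\theta}{g_\theta}
+\sum_\kappa c_\kappa\,\E\sum_y\Phi(w^{\mathbf x,y})
-\sum_\theta\rho_\theta\sum_{x\ne x'}\pi_\theta(x)Q_\theta(x,x')\,\E\,d(b(x'),b(x)).
\label{eq:snap0}
\end{equation}
The last two sums, with their signs, are concave in each backward message. Every term with a nonzero coefficient is finite, since $\cH(0)$ is finite and $d(p,q)\ge p-q$.

\subsection{States known at time $T$}

Here we assume an equilibrium of full support and use the uniform gauge. At time $0$ we have $a=\pi$. Put $\Pi=\prod_j\ip{\pi}{b_j}$, the product running over the outputs of an event, and write $\varphi(Z_y)=d(Z_y,\Pi)+Z_y\log\Pi$. For each class, the terms $Z_y\log\Pi$ and the term $\rho U$ add up to $\E[\ip{\bar\Gamma+\rho\pi M}{b}\log\ip\pi b]$, which is zero. Hence
\begin{equation}
\cH(0)=\sum_\kappa c_\kappa\,\E\sum_yd(Z_y,\Pi).
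\label{eq:free0}
\end{equation}
Each term is convex in each backward message.

At time $T$ the backward messages reveal the state. For fixed $\mathbf x'$ and $y$, let $\tilde w^{\mathbf x',y}$ have entries $K_\kappa(\mathbf x',y|\mathbf x)\prod_ja_j(x_j)$, indexed by $\mathbf x$. Then
\begin{align*}
\E W_\kappa&=\text{const}+\E\sum_{\mathbf x',y}\Phi(\tilde w^{\mathbf x',y})+\sum_{j\text{ input}}\E\sum_x\varphi(a_j(x)),\\
U[\cA_T,\cB_T]&=\text{const}-r\,\E\sum_x\varphi(a(x))-\sum_{x\ne x'}Q(x,x')\,\E\,d(a(x),a(x')).
\end{align*}
The terms in $\varphi$ cancel by \eqref{eq:balance}, which leaves
\begin{equation}
\cH(T)=\text{const}+\sum_\kappa c_\kappa\,\E\sum_{\mathbf x',y}\Phi(\tilde w^{\mathbf x',y})
-\sum_\theta\rho_\theta\sum_{x\ne x'}Q_\theta(x,x')\,\E\,d(a(x),a(x')).
\label{eq:snapT}
\end{equation}
Each term, with its sign, is finite and concave in each forward message.

\subsection{The equality case}

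\begin{lemma}\label{lem:equal}
Let $Q(x,x')>0$. If $d(b(x'),b(x))$ has the same finite integral under $\cB_0^+$ and $\cB_0^-$, then almost surely the restriction of $b^+$ to $\{x,x'\}$ is a multiple of that of $b^-$. If this holds for all transitions of an ordered class, then $\cB_0^+=\cB_0^-$ for that class. The same statements hold for $d(a(x),a(x'))$ and $\cA_T^\pm$.
\end{lemma}

\begin{proof}
The first statement is the equality case of the log-sum inequality, applied conditionally on $b^-$ in \eqref{eq:mart}.

For the second, \eqref{eq:mart} shows that $b^+$ vanishes outside the support of $b^-$. This support is closed under taking predecessors for $Q$, because $b^-$ has been transported for a positive time. In an ordered class, any two states of the support are therefore joined by a directed path inside the support. The ratio $b^+/b^-$ is constant along that path, and hence on the whole support. The two vectors have the same sum, so they are equal.

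For forward messages the support is closed under taking successors, and the argument is the same.
\end{proof}

\section{Outbreaks: proof of Theorem~\ref{thm:outbreak}}\label{app:outbreak}

The initial states are known, since all are $S$. We use the gauge $|b|=b(I)$.

\emph{Step 1: the gauge is admissible.} Let $\eta(b)=\|b\|/b(I)$. Transport for a time $h$ multiplies $\eta$ by at most $e^{Ch}$. At an event, label inputs and outputs by the individuals, and put $z_i=\ip{a_i}{b_i}$. The vector $v$ sent backward to individual $j$ satisfies
\begin{align*}
\text{contact with }i:&\quad v(I)\ge(1-\lambda_j)\,z_i\,b_j(I),&& v(S)\le z_i\,\|b_j\|,\\
\text{test}:&\quad v(I)=K_1(y)\,b_j(I)\prod_{i\ne j}z_i,&& v(S)\le\|b_j\|\prod_{i\ne j}z_i .
\end{align*}
Since $\lambda_j<1$ and $K_1(y)>0$, in both cases $\eta(v)\le C\eta(b_j)$ whenever $v\ne0$.

Suppose that the individual at the base of a future branch takes part in $\nu$ events before time $T$. Then $\eta(b_n^\pm)\le C^{\nu+1}$ for $n>\nu$, and the bound passes to the limit. The messages of Appendix~\ref{app:cavity} have entries at most $2$, and $\nu$ is dominated by a Poisson variable. Thus $\|b\|^2/|b|=\|b\|\eta(b)$ has uniformly bounded integrals under $\cB_t^\pm$ and $\Delta_t^\pm$.

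\emph{Step 2: prevalence is nondecreasing.} Let $\iota_\theta=\pi_\theta(I)$. For a test $p_j(I)=\iota_j$, and for a contact $p_j(I)=\iota_j+(1-\iota_j)\lambda_i\iota_i$, where $\iota_i,\iota_j$ are the prevalences in the input classes. Both expressions are nondecreasing in each prevalence. Hence \eqref{eq:mf} is a cooperative system on the unit cube, and by Kamke's comparison theorem \cite{smith} its flow preserves the coordinatewise order. From $\iota(h)\ge0=\iota(0)$ we get $\iota(t+h)\ge\iota(t)$. Therefore $\dot\pi_\theta(S)\le0$ at all times.

\emph{Step 3: the drift is monotone in information.} Write normalized messages as $a=(s,1-s)$ and $b=(\beta,1)$, in the order $(S,I)$. Then $\E\beta=1$, $\E s=\pi(S)$, and $\ip ab=1+u$ with $u=s(\beta-1)\ge-1$. We compute the contributions to $\Lambda_\theta(S)-\Lambda_\theta(I)$ in \eqref{eq:Lambda}.

For recovery, $\chi(b)=\mu_\theta(\beta-1)$. Hence
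\[
\zeta_\theta(S)-\zeta_\theta(I)=\mu_\theta\,\E(\beta-1)^2,
\]
and the integrand is convex in $\beta$.

For slot $j$ of a contact with partner $i$,
\[
v(I)=1+(1-\lambda_j)u_i,\qquad v(S)=s_i\beta_i\beta_j+(1-s_i)\bigl(\lambda_i+(1-\lambda_i)\beta_j\bigr).
\]
The first expression does not involve $\beta_j$, and the average of the second over $\beta_j$ is $1+u_i$. The slot therefore contributes
\[
c_j\,\E\bigl[(v(S)-v(I))\log v(I)\bigr]=c_j\lambda_j\,\E\bigl[u_i\log(1+(1-\lambda_j)u_i)\bigr].
\]
This vanishes if $\lambda_j=0$. Otherwise put $\alpha=1-\lambda_j\in(0,1)$. The function $u\log(1+\alpha u)$ has second derivative $\alpha(2+\alpha u)/(1+\alpha u)^2>0$ on $u\ge-1$. Since $u_i$ is affine in each of $s_i$ and $\beta_i$, the integrand is convex in each message.

For slot $j$ of a test, with products over $i\ne j$,
\[
v_y(I)=K_1(y)\prod z_i,\qquad v_y(S)=\beta_j\Bigl[K_1(y)\prod z_i+(K_0(y)-K_1(y))\prod s_i\beta_i\Bigr].
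\]
Average over $\beta_j$ and sum over $y$. The terms in $\log z_i$ disappear, because $\sum_y(K_0(y)-K_1(y))=0$. The slot contributes
\[
c_j\prod\E s_i\ \sum_y(K_0(y)-K_1(y))\log K_1(y),
\]
which is the same for both signs.

A convex function of a normalized message extends to a convex homogeneous function, so Jensen's inequality applies in this gauge too. We conclude that
\begin{equation}
\Lambda_\theta^+(S)-\Lambda_\theta^+(I)\ \ge\ \Lambda_\theta^-(S)-\Lambda_\theta^-(I).
\label{eq:mono}
\end{equation}

\emph{Step 4: comparison of energies.} Let $G=\cH^+-\cH^-$. We have $\ip{\dot\pi}{\Lambda}=\dot\pi(S)\,(\Lambda(S)-\Lambda(I))$. Lemma~\ref{lem:energy}, Step 2 and \eqref{eq:mono} show that $G$ is nonincreasing. By \eqref{eq:freeT}, $G(T)\ge0$. Thus $G(0)\ge0$.

In \eqref{eq:snap0} we have $g(I)=0$, so $\ip{\dot\pi}{g}=\dot\pi(S)\,\E\varphi(\beta)$. By Step 2 this term is concave as well. Every term of \eqref{eq:snap0} thus makes a nonpositive contribution to $G(0)$, and all these contributions must vanish.

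In particular $\E\,d(b(I),b(S))$, whose coefficient is $-\rho_\theta\gamma_\theta\ne0$, is the same for both signs. There are only two states, so the first part of Lemma~\ref{lem:equal} gives $\cB_0^+=\cB_0^-$ for every class. Lemma~\ref{lem:reduce} completes the proof. \qed

\section{Endemic states: proof of Theorem~\ref{thm:endemic}}

Use the uniform gauge. By Lemma~\ref{lem:energy}, $G=\cH^+-\cH^-$ is constant.

In case (a), \eqref{eq:free0} gives $G\ge0$, while every term of \eqref{eq:snapT} makes a nonpositive contribution to $G$. Each of those terms is therefore the same for both signs. For an ordered class, Lemma~\ref{lem:equal} gives $\cA_T^+=\cA_T^-$. For a class with an exit, the term of that event in \eqref{eq:snapT} is a positive multiple of the mean Shannon entropy of $a$. Strict concavity and \eqref{eq:mart} again give $\cA_T^+=\cA_T^-$.

In case (b), \eqref{eq:freeT} gives $G\ge0$, and \eqref{eq:snap0} with $\dot\pi=0$ gives $G\le0$. Each term of both expressions is therefore the same for both signs. If every class is ordered, full support and Lemma~\ref{lem:equal} give $\cB_0^+=\cB_0^-$ for every class. If every class has a separating test, the term of that test in \eqref{eq:freeT} is strictly convex in $a$, because $a\mapsto(Z_y)_y$ is injective. Then $\cA_T^+=\cA_T^-$ for every class.

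In all cases Lemma~\ref{lem:reduce} applies. \qed

\section{The counterexamples and the likelihood}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use the familiar failure of BP on sparse parity checks. Take $\rho=1$ and $T=3$. For (i), each individual carries a uniform bit that flips at rate $1$. Events occur at rate $c$, take three individuals, leave their states unchanged, and report their parity. For (ii), add a state $*$ in which everyone starts, and which is left at rate $1$ toward each of $0$ and $1$. An event that involves an individual in state $*$ reports a fair coin.

If the incoming forward messages are symmetric in $0$ and $1$ and the backward messages are constant, then $\Pp(y\,|\,\text{state in one slot})=1/2$ in the BP update. These properties are therefore preserved. On tree neighborhoods, BP gives each of the two bits probability at most $1/2$ at time $T$. If BP were exact, no estimator with values in $\{0,1\}$ could be right on more than a fraction $1/2+o(1)$ of the final states in expectation.

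Consider the events in $[T-0.01,T]$, and condition on the trajectories, which are independent of the record. With high probability, fewer than $0.02N$ individuals fail to keep a constant bit on this interval. Let $x^*$ be the final state, with $*$ replaced by $0$. It violates each reported parity with probability at most $0.06$. A vector at Hamming distance at least $N/10$ from $x^*$ violates each with probability at least $(1-0.8^3)/2-0.06-o(1)>0.18$.

For large $c$, Hoeffding's inequality and a union bound over $2^N$ vectors show that, with high probability, a vector with the fewest violations is within distance $N/10$ of $x^*$. This contradicts exactness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lik}]
By the chain rule, $P=\prod_ep_e(y_e)$, where $p_e$ is the true law of the outcome given the earlier data. Given an event at time $t$, the earlier record has its unconditioned law and the inputs are uniform. Apply the relevant theorem with horizon $t$, taking these inputs as roots. It shows that $\E\|p_e-\hat p_e\|_{\rm TV}\to0$ as $N\to\infty$ and then $n\to\infty$.

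For fixed $\varepsilon$, the relative entropy of $p$ with respect to the mixture of $\hat p$ and the uniform law is bounded and continuous in $(p,\hat p)$. It is at most $-\log(1-\varepsilon)$ when $p=\hat p$. Summing over events by the Mecke formula, and using dominated convergence in $t$,
\[
\limsup_{n\to\infty}\limsup_{N\to\infty}N^{-1}\E\log(P/\hat P)\le-T\log(1-\varepsilon)\sum_\kappa c_\kappa .
\]
Since $\hat P$ is a probability distribution on the outcomes, $\E[\log(\hat P/P)]_+\le\E[\hat P/P]\le1$. Hence $\E|\log(P/\hat P)|\le\E\log(P/\hat P)+2$. Letting $\varepsilon\to0$ proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abdlz} F. Altarelli, A. Braunstein, L. Dall'Asta, A. Lage-Castellanos and R. Zecchina, \emph{Bayesian inference of epidemics on networks via Belief Propagation}, Phys. Rev. Lett. \textbf{112}, 118701 (2014); arXiv:1307.6786.
\bibitem{baker} A. Baker \emph{et al.}, \emph{Epidemic mitigation by statistical inference from contact tracing data}, arXiv:2009.09422.
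\bibitem{crotti} S. Crotti and A. Braunstein, \emph{Matrix Product Belief Propagation for reweighted stochastic dynamics over graphs}, Proc. Natl. Acad. Sci. USA \textbf{120}, e2307935120 (2023).
\bibitem{ghio} D. Ghio, A. L. M. Aragon, I. Biazzo and L. Zdeborov\'a, \emph{Bayes-optimal inference for spreading processes on random networks}, Phys. Rev. E \textbf{108}, 044308 (2023).
\bibitem{bbm} A. Braunstein, L. Budzynski and M. Mariani, \emph{Statistical mechanics of inference in epidemic spreading}, Phys. Rev. E \textbf{108}, 064302 (2023).
\bibitem{rsb} A. Braunstein, L. Budzynski, M. Mariani and F. Ricci-Tersenghi, \emph{Evidence of replica symmetry breaking under the Nishimori conditions in epidemic inference on graphs}, arXiv:2502.13249.
\bibitem{montanari} A. Montanari, \emph{Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
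\bibitem{yp} Q. Yu and Y. Polyanskiy, \emph{Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations}, arXiv:2211.15242.
\bibitem{gp} Y. Gu and Y. Polyanskiy, \emph{Uniqueness of BP fixed point for the Potts model and applications to community detection}, arXiv:2303.14688.
\bibitem{kru} S. Kudekar, T. Richardson and R. Urbanke, \emph{Wave-like solutions of general one-dimensional spatially coupled systems}, arXiv:1208.5273.
\bibitem{kymp} S. Kumar, A. J. Young, N. Macris and H. D. Pfister, \emph{Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels}, arXiv:1309.7543.
\bibitem{bn} H. Berestycki and L. Nirenberg, \emph{On the method of moving planes and the sliding method}, Bol. Soc. Brasil. Mat. \textbf{22}, 1 (1991).
\bibitem{rvh} P. Rebeschini and R. van Handel, \emph{Phase transitions in nonlinear filtering}, arXiv:1401.6450.
\bibitem{smith} H. L. Smith, \emph{Monotone Dynamical Systems} (American Mathematical Society, 1995), Chapter 3.
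\end{thebibliography}

\end{document}
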